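# Counting the Sommerfeld integrals in the multipole-to-local matrix of a 2-D layered medium: algorithm and analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many independent Sommerfeld integrals occur in the multipole-to-local (M2L) matrix of a layered medium. We consider the 2-D Helmholtz equation with positive wave numbers that differ in adjacent layers, and with continuous field and normal derivative. The count is the number of algebraically independent entries, regarded as functions of the box centers. For two layers, eight integrals and explicit recurrences generate the matrix to every expansion order $P$, and eight is the minimum when $P\ge4$. For three or more layers, the count is exactly $8P$ when the source and target wave numbers differ, and $4P+1$ when they agree. We also prove that, for a source and target off the interfaces, the two-layer Green's function has no finite expression through algebraic operations, elementary functions, Bessel functions and indefinite integrals. With three or more layers, no component of the scattered field satisfies an algebraic differential equation in the horizontal variable.

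## 1. Introduction

The fast multipole method (FMM) of Cho and Huang [1] for layered media takes all but one of its far-field operators from free space. The exception is the M2L matrix. For example, consider two half-planes with wave numbers $k_1\ne k_2$. Place a target box center at height $a$ above the interface and a source box center at depth $b$ below it, with horizontal offset $x$. Up to index and phase conventions, the entries are

$$
A_{p,q}=\frac1{2\pi}\int \frac{e^{i\lambda x-ah_1-bh_2}}{h_1+h_2}\Big(\frac{\lambda+h_1}{k_1}\Big)^p\Big(\frac{\lambda+h_2}{k_2}\Big)^q d\lambda,\qquad h_j=\sqrt{\lambda^2-k_j^2},
$$

for $|p|,|q|\le P$. The complexity analysis in [1] charges at least one integral to each entry. In free space, by contrast, every entry follows from the two Hankel functions $H_0$ and $H_1$ by a recurrence. We ask what replaces the number two in a layered medium.

The convergence of the expansions was proved in [2], and a recent 2-D implementation is given in [4]. The closest work on the number of integrals is [3], where the 3-D entries are reduced to a smaller family of tabulated integrals whose size still grows with the order. It is commonly stated that the layered Green's function has no closed form in general [4]. We know of no earlier proof of this statement for transmission conditions, no reduction to a number of integrals independent of $P$, and no lower bound.

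This paper settles two questions for 2-D media with continuous field and normal derivative.

(a) *How many integrals are there?* For two layers, there are exactly eight once $P\ge4$. For three or more layers, one elementary five-point relation accounts for every algebraic identity among the entries, and the number grows linearly with $P$ (Theorem 1).

(b) *Can classical functions replace them?* They cannot, in the precise sense of Theorem 2.

The lower bounds concern exact formulas. They do not restrict approximations such as interpolation tables.

Several tools are borrowed. Reduction to "master integrals" by integration by parts comes from the theory of Feynman integrals [5]. The computation of a differential Galois group from a Fourier transform and a pseudoreflection follows Katz [6] and Beukers and Heckman [7]. The obstruction to solving by equations of lower order is due to Singer [8], and the linearization by Kähler differentials to Johnson [10].

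Section 2 presents the algorithm, and Section 3 describes the Green's functions. Section 4 states and proves the theorems. Section 5 summarizes the results and their limits.

## 2. Assembling the M2L Matrix from Few Integrals

### 2.1. Summary of Building Blocks

**Layered Media Green's Functions.** There are $L\ge2$ layers, numbered from the top, with interfaces $y_1>\dots>y_{L-1}$. The finite layers have thicknesses $d_j=y_{j-1}-y_j$, $1<j<L$. The wave numbers satisfy $k_j>0$ and $k_j\ne k_{j+1}$. The field and its normal derivative are continuous.

For a target in layer $t$ and a source in layer $s$, the scattered field is a sum of at most four nonzero *components* [1, 2]

$$
G(x,a,b)=\int_\Gamma e^{i\lambda x-ah_t-bh_s}\frac{\sigma(\lambda)}{4\pi h_t}\,d\lambda. \tag{1}
$$

Here $a,b>0$ are the distances of the target and the source from chosen interfaces of their layers. The density $\sigma$ grows at most polynomially.

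The contour $\Gamma$ is the real axis with a bounded part moved into the second and fourth quadrants, to avoid the branch points and guided-wave poles. We take it symmetric under $\lambda\mapsto-\lambda$. Along $\Gamma$, each $h_j$ is even and is positive for large $|\lambda|$.

**M2L Matrix.** Let $\mathcal R=\mathbb C[\lambda,h_t,h_s]$. For $g\in\mathcal R$, let $[g]$ be the integral (1) with the factor $g$ inserted. Then

$$
\partial_x[g]=i[\lambda g],\qquad \partial_a[g]=-[h_tg],\qquad \partial_b[g]=-[h_sg]. \tag{2}
$$

Put $w_j=(\lambda+h_j)/k_j$, so that $w_j^{-1}=(\lambda-h_j)/k_j$. Up to the signs of the indices and constant phases, the M2L entries of [1] are

$$A_{p,q}=[w_t^pw_s^q],$$

where $x,a,b$ now refer to the box centers. The wave numbers and thicknesses are fixed throughout.

**Definition 1 (Number of Integrals).** $N(P)$ is the transcendence degree over $\mathbb C(x,a,b)$ of the field generated by the $A_{p,q}$ with $|p|,|q|\le P$.

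If all these entries are algebraic functions of $x,a,b$ and $n$ auxiliary functions of any kind, then $n\ge N(P)$.

**Lemma 1 (Five-Point Relation).** *The entries satisfy*

$$
k_t(A_{p+1,q}+A_{p-1,q})=k_s(A_{p,q+1}+A_{p,q-1}). \tag{3}
$$

*For $P\ge1$, the span $V_P$ of the $w_t^pw_s^q$, $|p|,|q|\le P$, contains $1,\lambda,\dots,\lambda^{2P}$. Its dimension is $8P$ if $k_t\ne k_s$, and $4P+1$ if $k_t=k_s$.*

*Proof.* Relation (3) follows from $k_j(w_j+w_j^{-1})=2\lambda$. Let $\Pi_n$ denote the polynomials in $\lambda$ of degree at most $n$. The $w_j^p$ with $|p|\le P$ span $\Pi_P\oplus h_j\Pi_{P-1}$. Hence

$$V_P=\Pi_{2P}+h_t\Pi_{2P-1}+h_s\Pi_{2P-1}+h_th_s\Pi_{2P-2}.$$

This sum is direct if $k_t\ne k_s$. Otherwise it equals $\Pi_{2P}\oplus h_t\Pi_{2P-1}$. ∎

**Moments for Two Layers.** Let $L=2$, $\xi=ix$, $a_1>0$ and $a_2\ge0$. For $g\in\mathbb C[\lambda,h_1,h_2]$, define

$$
\psi=\frac{e^{-a_1h_1-a_2h_2}}{h_1h_2},\qquad \mathcal F\phi=\int_\Gamma e^{\lambda\xi}\phi\,d\lambda,\qquad \langle g\rangle=\mathcal F(g\psi).
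$$

Section 3 shows that $A_{p,q}=\langle g_0w_t^pw_s^q\rangle$ for a cubic $g_0$ and suitable $a_1,a_2$. Every $\langle g\rangle$ is a linear combination of the *moments*

$$
\alpha_n=\langle\lambda^n\rangle,\quad \beta_n=\langle\lambda^nh_1\rangle,\quad \gamma_n=\langle\lambda^nh_2\rangle,\quad \delta_n=\langle\lambda^nh_1h_2\rangle .
$$

We assign them the degrees $n$, $n+1$, $n+1$ and $n+2$.

**Definition 2 (Master Integrals).** The master integrals are

$$\alpha_0,\ \alpha_1,\ \alpha_2,\ \alpha_3,\ \beta_0,\ \beta_1,\ \gamma_0,\ \gamma_1 .$$

**Lemma 2 (Recurrences).** *Write $(S_ju)_n=u_{n+2}-k_j^2u_n$. For $n\ge0$,*

$$
\begin{aligned}
&\xi\delta_n-a_2\beta_{n+1}-a_1\gamma_{n+1}+n\delta_{n-1}=0, &&\text{(4a)}\\
&\xi(S_1\gamma)_n-a_2(S_1\alpha)_{n+1}-a_1\delta_{n+1}+n(S_1\gamma)_{n-1}+\gamma_{n+1}=0, &&\text{(4b)}\\
&\xi(S_2\beta)_n-a_1(S_2\alpha)_{n+1}-a_2\delta_{n+1}+n(S_2\beta)_{n-1}+\beta_{n+1}=0, &&\text{(4c)}\\
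&\xi(S_1S_2\alpha)_n-a_1(S_2\beta)_{n+1}-a_2(S_1\gamma)_{n+1}+n(S_1S_2\alpha)_{n-1}+(S_1\alpha+S_2\alpha)_{n+1}=0. &&\text{(4d)}
\end{aligned}
$$

*These relations express every moment as a linear combination of the master integrals. The coefficients are rational in $x,a_1,a_2$ and finite for real $x\ne0$.*

*Proof.* The $\lambda$-derivative of $\lambda^nu\,e^{\lambda\xi-a_1h_1-a_2h_2}$ integrates to zero over $\Gamma$. Taking $u=1,h_1,h_2,h_1h_2$ and using $h_j'=\lambda/h_j$ gives (4a)–(4d).

Equation (4a) with $n=0$ determines $\delta_0$. Next, (4a) with $n=1$ and (4b), (4c) with $n=0$ determine $\beta_2,\gamma_2,\delta_1$. The determinant of this system is $\pm\xi(\xi^2-a_1^2-a_2^2)$.

For $\nu\ge4$, let $\mathbf m_\nu=(\alpha_\nu,\beta_{\nu-1},\gamma_{\nu-1},\delta_{\nu-2})^T$ collect the moments of degree $\nu$. We use the same notation for $\nu<4$, with zeros at negative indices. Take (4d), (4c), (4b), (4a) with $n=\nu-4,\nu-3,\nu-3,\nu-2$, respectively. For $\nu\ge4$ this gives

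$$
(\xi-\Lambda)\mathbf m_\nu=-(\nu-2)\mathbf m_{\nu-1}+\sum_{j=2}^5B_j\mathbf m_{\nu-j},\qquad
\Lambda=\begin{pmatrix}0&a_1&a_2&0\\a_1&0&0&a_2\\a_2&0&0&a_1\\0&a_2&a_1&0\end{pmatrix}. \tag{5}
$$

The matrices $B_2,B_4$ are affine in $\xi$ and independent of $\nu$. The matrices $B_3,B_5$ are affine in $\nu$ and independent of $\xi$. The eigenvalues of $\Lambda$ are the real numbers $\pm a_1\pm a_2$, so $\xi-\Lambda$ is invertible for real $x\neq0$. ∎

### 2.2. Algorithm Pseudocode

**Algorithm 1** (two layers, real $x\ne0$).

1. **Evaluate** the eight master integrals by quadrature.
2. **Generate** the moments up to degree $2P+6$ by Lemma 2.
3. **Apply** $k_s(w_s^{q+1}+w_s^{q-1})=2\lambda w_s^q$ to the tables $\langle\lambda^ng_0w_s^q\rangle$ and $\langle\lambda^nh_tg_0w_s^q\rangle$. This gives $A_{0,q}$ and $A_{1,q}$ for $|q|\le2P$.
4. **Fill** the remaining rows by (3).

For three or more layers with $k_t\ne k_s$, evaluate the $8P$ entries in the rows $p=0,1$ and the columns $q=\pm P$, and apply Step 4. If $k_t=k_s$, then $A_{p,q}=A_{p+q,0}$.

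### 2.3. Complexity and Error Propagation

Algorithm 1 uses eight integrals and $O(P^2)$ arithmetic operations. Errors in Step 1 can grow factorially with the order. In the FMM, however, each entry is multiplied by two Bessel functions, and the following result shows when these compensate.

**Proposition 1.** *Let $x\ne0$ be real, and let $r,r_0>0$ satisfy*

$$r+r_0<\rho_-:=\sqrt{x^2+(a_1-a_2)^2}.$$

*Suppose the master integrals have errors at most $\varepsilon$ and the other steps are exact. Then the errors $\Delta A_{p,q}$ satisfy, for all $0\le r'\le r$ and $0\le r_0'\le r_0$,*

$$\sum_{|p|,|q|\le P}|J_p(k_tr')\,\Delta A_{p,q}\,J_q(k_sr_0')|\le C\varepsilon .$$

*The constant depends on $k_1,k_2,x,a_1,a_2,r,r_0$, but not on $P$.*

*Proof.* The errors obey (5). Since $\Lambda$ is real and symmetric, $\|(\xi-\Lambda)^{-1}\|_2=1/\rho_-$. Thus $u_\nu=\rho_-^\nu\|\Delta\mathbf m_\nu\|_2/\nu!$ satisfies

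$$u_\nu\le(1+C\nu^{-2})\max_{j<\nu}u_j .$$

It follows that $\|\Delta\mathbf m_\nu\|_2\le C\varepsilon\,\nu!\,\rho_-^{-\nu}$.

Expand $g$ in the monomials $\lambda^n\{1,h_1,h_2,h_1h_2\}$. For $\tau\ge1$, let $\|g\|_\tau$ be the sum of the absolute coefficients, each weighted by $\tau^{\text{degree}}$. Then

$$\|w_j^{\pm1}g\|_\tau\le k_j^{-1}(2\tau+k_j^2/\tau)\|g\|_\tau .$$

Using $|J_p(z)|\le(z/2)^{|p|}/|p|!$ for $z\ge0$, we obtain

$$\sum_{p,q}|J_p(k_tr')J_q(k_sr_0')|\,\|g_0w_t^pw_s^q\|_\tau\le C\tau^3e^{(r+r_0)\tau}.$$

For large $\nu$, choose $\tau=\nu/(r+r_0)$. The total weight of the monomials of degree $\nu$ in this sum is then at most $C\nu^4(r+r_0)^\nu/\nu!$. The required sum is therefore bounded by $C\varepsilon\sum_\nu(1+\nu)^4((r+r_0)/\rho_-)^\nu$, which converges. ∎

**Remark.** The hypothesis holds for equal square boxes whose centers are at least two side lengths apart horizontally. This includes the well-separated pairs close to the interface, whose oscillatory integrals are identified in [1] as the expensive ones.

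## 3. Examples of 2-D Layered Media Green's Functions

For two layers, we may assume by symmetry that the target is in layer 1. Note that $(h_1+h_2)(h_1-h_2)=k_2^2-k_1^2$.

**Example 1: Two Layers, Transmitted Field.** Here $s=2$ and $\sigma=2h_1/(h_1+h_2)$. Hence

$$(a_1,a_2)=(a,b),\qquad g_0=\frac{h_1h_2(h_1-h_2)}{2\pi(k_2^2-k_1^2)}.$$

**Example 2: Two Layers, Reflected Field.** Here $s=1$ and $\sigma=(h_1-h_2)/(h_1+h_2)$. Hence

$$(a_1,a_2)=(a+b,0),\qquad g_0=\frac{h_2(h_1^2+h_2^2)-2h_1h_2^2}{4\pi(k_2^2-k_1^2)}.$$

Because $a_2=0$, the recurrences split into one system for $\alpha,\beta$ and one for $\gamma,\delta$. The second is the free-space system, with $\gamma_0=i\pi H_0^{(1)}(k_1\sqrt{x^2+a_1^2})$.

**Example 3: Three or More Layers.** By reciprocity, assume $t\le s$. Let $u_\pm$ be the $C^1$ solutions of $u''=h_j^2u$ that equal $e^{-h_1(y-y_1)}$ in the top layer and $e^{h_L(y-y_{L-1})}$ in the bottom layer, respectively. The Fourier transform of the Green's function is $u_+(y_>)u_-(y_<)/W$, where $y_>$ and $y_<$ are the larger and smaller of the two heights and $W=u_+u_-'-u_+'u_-$.

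In layer $j\ge2$, write $u_+=c_je^{-h_j(y-y_{j-1})}+c_j'e^{h_j(y-y_{j-1})}$. The interface conditions give

$$
\binom{c_j}{c_j'}=U_{j-1}D_{j-1}\cdots U_2D_2U_1\binom10,\qquad W=2h_Lc_L, \tag{6}
$$

where

$$
U_j=\frac1{2h_{j+1}}\begin{pmatrix}h_{j+1}+h_j&h_{j+1}-h_j\\h_{j+1}-h_j&h_{j+1}+h_j\end{pmatrix},\qquad D_j=\operatorname{diag}(e^{d_jh_j},e^{-d_jh_j}).
$$

The amplitudes of $u_-$ have the same form, starting from the bottom. Each component has

$$
\frac{\sigma}{2h_t}=\omega\,\frac{c_+c_-}{W}. \tag{7}
$$

Here $c_+$ is a nonzero amplitude of $u_+$ in layer $t$, and $c_-$ is a nonzero amplitude of $u_-$ in layer $s$. The factor $\omega$ is a product of powers of the $e^{d_jh_j}$ that accounts for the choice of reference interfaces.

Formula (7) also holds for $t=s$. Indeed, if $u_+=f_1e^{-hy}+f_2e^{hy}$ and $u_-=f_3e^{-hy}+f_4e^{hy}$ in that layer, then $f_1f_4/W=1/(2h)+f_2f_3/W$. The term $1/(2h)$ is the free-space part.

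## 4. Analysis of the Number of Integrals

We first specify what is meant by a closed form.

**Definition 3 (Class $\kappa$).** A field of meromorphic functions of $x$ on a disc has *class $\kappa$* if it is obtained from $\mathbb C(x)$ in finitely many steps. Each step adjoins either an algebraic element, or all solutions and their derivatives of a homogeneous linear differential equation of order at most $\kappa$. The coefficients must lie in the field already built. The disc may be shrunk at any step.

Class 2 already allows any finite combination of algebraic operations, indefinite integrals, and exponential, Bessel or Gauss hypergeometric functions of previously built arguments.

**Theorem 1.** *Consider any component of the scattered field in the setting of Section 2.1.*

1. *If $L=2$, then $N(P)\le8$ for all $P$, and $N(P)=8$ for $P\ge4$.*
2. *If $L\ge3$ and $P\ge1$, then $N(P)=8P$ when $k_t\ne k_s$, and $N(P)=4P+1$ when $k_t=k_s$. The same counts hold over every field $K\supset\mathbb C(x,a,b)$ of locally defined meromorphic functions that is closed under partial differentiation and has finite transcendence degree.*

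In part 2, the field $K$ may contain, for instance, any finite collection of free-space and two-layer Green's functions.

**Theorem 2.** *In the same setting, fix $a,b>0$ and regard a component $G$ as a function of $x$.*

1. *If $L=2$, the transmitted field lies in no field of class 7, and the reflected field lies in no field of class 5.*
2. *If $L\ge3$, then $G$ satisfies no equation $F(x,G,G',\dots,G^{(n)})=0$ with $F$ a nonzero polynomial.*

Both proofs continue the integrals to complex $\xi=ix$ by the following lemma.

**Lemma 3 (Contour Rotation).** *Let $m$ be holomorphic for $|\lambda|\ge R$, with at most a pole at infinity. The function*

$$\int_R^\infty m(\lambda)e^{\lambda(\xi-\ell)}d\lambda,\qquad \operatorname{Re}\xi<\ell,$$

*continues analytically along every path that avoids $\ell$. One positive turn around $\ell$ adds the entire function $-\oint_{|\lambda|=R}m(\lambda)e^{\lambda(\xi-\ell)}d\lambda$.*

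*Proof.* When $\arg(\ell-\xi)=\theta$, integrate along the circle from $R$ to $Re^{-i\theta}$ and then radially outward. Increasing $\theta$ by $2\pi$ adds one clockwise circle. ∎

### 4.1. Two Layers

Fix $a_1>0$ and $a_2\ge0$. We divide the master integrals into *blocks*, each associated with a space $\mathcal R_0$ of multipliers.

| Case | $\mathcal R_0$ | Master integrals | Size $n$ |
|---|---|---|---|
| $a_2>0$ | $\mathbb C[\lambda,h_1,h_2]$ | all eight | 8 |
| $a_2=0$ | $\mathbb C[\lambda,h_1]$ | $\alpha_0,\dots,\alpha_3,\beta_0,\beta_1$ | 6 |
| $a_2=0$ | $h_2\mathbb C[\lambda,h_1]$ | $\gamma_0,\gamma_1$ | 2 |

For a block, let $\mathcal H$ be the $\mathbb C(\xi)$-span of the $\langle g\rangle$ with $g\in\mathcal R_0$. By Lemma 2, $\mathcal H$ is spanned by the master integrals of the block. It is closed under $d/d\xi$, because

$$
(\mathcal F\phi)'=\mathcal F(\lambda\phi),\qquad \mathcal F(\phi')=-\xi\,\mathcal F\phi. \tag{8}
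$$

The transform $\mathcal F$ is injective on exponentially decaying functions that are analytic along $\Gamma$. To see this, suppose $\mathcal F\phi=0$. Superposing plane waves gives $\int_\Gamma e^{-T(\lambda-\mu)^2}\phi\,d\lambda=0$ for real $\mu$ and $T>0$. For large $\mu$, multiply by $\sqrt T$ and let $T\to\infty$. The nonreal part of $\Gamma$ contributes nothing in the limit, so $\phi(\mu)=0$. Hence $\phi=0$.

Below, $\mathcal C$ is the smooth connected affine curve $h_j^2=\lambda^2-k_j^2$, $j=1,2$. It covers the $\lambda$-plane four times. It has eight simple ramification points, two above each of $\pm k_1,\pm k_2$.

**Lemma 4.** *The eight master integrals are linearly independent over $\mathbb C(\xi)$.*

*Proof.* Suppose $\sum_{j=0}^m\xi^j\langle f_j\rangle=0$, where each $f_j\in\Pi_3+h_1\Pi_1+h_2\Pi_1$ and $f_m\ne0$. By (8) and injectivity,

$$\sum_j(-1)^j(f_j\psi)^{(j)}=0.$$

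This identity continues to all of $\mathcal C$.

At a ramification point above $c$, the function $f_j\psi$ is $(\lambda-c)^{-1/2}$ times a power series in $(\lambda-c)^{1/2}$. Its leading coefficient is a nonzero multiple of the value of $f_j$ at that point. Only the term $j=m$ can contribute the power $(\lambda-c)^{-m-1/2}$. So $f_m$ vanishes at all eight points.

Write $f_m=Q_0+Q_1h_1+Q_2h_2$. Above $\pm k_1$, we have $h_1=0$, while $h_2$ takes two opposite nonzero values. Thus $Q_0(\pm k_1)=Q_2(\pm k_1)=0$. Likewise $Q_0(\pm k_2)=Q_1(\pm k_2)=0$. The degree bounds force $f_m=0$, a contradiction. ∎

**Lemma 5.** *For each block, $\mathcal H$ has no nonzero proper $\mathbb C(\xi)$-subspace that is closed under differentiation.*

*Proof.* Let $M$ be the span of all $\lambda$-derivatives of $\mathbb C[\lambda,h_1,h_2]\psi$. Define $M_0$ in the same way from $\mathcal R_0\psi$. These are modules over $\mathbb C[\lambda,\partial_\lambda]$, and $M_0$ is $M$ or a direct summand of $M$. We show that $M_0$ is simple.

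First, $M$ has no nonzero quotient that is a torsion $\mathbb C[\lambda]$-module. Fix $c\in\mathbb C$, and put $\tau=\lambda-c$ and $\mathcal O=\mathbb C\{\tau\}$. After tensoring with $\mathcal O$, the space $\mathbb C[\lambda,h_1,h_2]\psi$ splits over the points of $\mathcal C$ above $c$. The exponential in $\psi$ is a unit at each point. An unramified point therefore contributes $\mathcal O$, and a ramified point contributes $\mathcal O\oplus\tau^{-1/2}\mathcal O$.

Consequently $\mathcal O\otimes M$ is a direct sum of copies of $\mathcal O$ and $\tau^{-1/2}\mathcal O[\tau^{-1}]$. Both are simple, torsion-free $\mathcal O[\partial_\tau]$-modules. Every quotient of $\mathcal O\otimes M$ is thus torsion-free. Since $c$ is arbitrary, the assertion follows.

Now take $0\ne\phi\in M_0$. Its analytic continuations are nonzero algebraic multiples of $e^{\pm a_1h_1\pm a_2h_2}$. There are four distinct exponents if $a_2>0$, and two if $a_2=0$. Their differences are nonconstant algebraic functions, so the exponentials are linearly independent over the algebraic functions.

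Hence $\phi$ satisfies no linear equation over $\mathbb C(\lambda)$ of order below four, respectively two. This number is the rank of $M_0$ over $\mathbb C[\lambda]$. The quotient of $M_0$ by the submodule generated by $\phi$ is therefore torsion, and so it is zero. Thus $M_0$ is simple.

Finally, $\mathcal H=\mathbb C(\xi)\,\mathcal F(M_0)$. After clearing denominators, a nonzero subspace closed under differentiation meets $\mathcal F(M_0)$ nontrivially. By (8), the intersection is the image of a submodule of $M_0$. So it is all of $\mathcal F(M_0)$. ∎

**The Differential Galois Group.** The vector $\mathbf y$ of master integrals in a block satisfies a system $\mathbf y'=C_0(\xi)\mathbf y$ with rational coefficients. Let $V$ be its $n$-dimensional solution space, $\mathcal P$ its Picard–Vessiot field, and $\mathcal G\subset GL(V)$ its Galois group. We use the standard theory in [9] and the following result.

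*Pseudoreflection theorem* ([6, Theorem 1.4]; see also [7]). If a semisimple Lie subalgebra of $\operatorname{End}(V)$ acts irreducibly, and is normalized by a matrix $\Theta$ with $\operatorname{rank}(\Theta-I)=1$ and $\det\Theta=1$, then it is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V)$.

**Lemma 6.** *The group $\mathcal G$ is connected, and its derived group $\mathcal S$ is $SL_n$ or $Sp_n$.*

*Proof.* Let $\mathbf v$ collect all moments of the block of degree at most three. If $a_2=0$, restrict $\Lambda$ and $\mathbf m_\nu$ to the corresponding two coordinates.

Differentiation raises the index of each moment by one. Thus (5) with $\nu=4$ gives a system $\mathbf v'=C(\xi)\mathbf v$. Its only finite singularities are simple poles at the eigenvalues $\mu$ of $\Lambda$.

Let $E_\mu$ be the spectral projector of $\Lambda$ at $\mu$. The residue of $C$ has nonzero rows only in the positions of $\mathbf m_3$. There it acts as

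$$E_\mu(-2\mathbf m_3+\text{terms of lower degree}).$$

Its eigenvalues are therefore $0$ and $-2$, and its rank is that of $E_\mu$. Since the eigenvalues are integers, every finite local monodromy is unipotent.

The eigenvalue $\mu=a_1+a_2$ is simple, so the residue there has rank one. No eigenvalue of the residue is a positive integer. Each vector in its kernel is therefore the initial value of a holomorphic solution. The monodromy at this point fixes a hyperplane.

By Lemma 2, $\mathbf v=Q(\xi)\mathbf y$ for a rational matrix $Q$. By Lemma 4, $Q'+QC_0=CQ$. Multiplication by $Q$ thus embeds $V$ in the solution space of the larger system, compatibly with continuation. It follows that all finite local monodromies on $V$ are unipotent, and that the monodromy $\Theta$ at $\mu=a_1+a_2$ has $\operatorname{rank}(\Theta-I)\le1$.

To see that $\Theta\ne I$, use $\alpha_1$, or $\gamma_0$ in the block of size two. Its integrand at $+\infty$ is $m(\lambda)e^{\lambda(\xi-\mu)}$ with $m=\lambda^{-1}+O(\lambda^{-2})$. The rest of the integral is holomorphic for $\operatorname{Re}\xi>-\mu$. By Lemma 3, a turn around $\mu$ adds an entire function whose value at $\mu$ is $-2\pi i$.

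The local monodromies belong to $\mathcal G$. Being unipotent, they belong to its identity component $\mathcal G^0$. They generate the monodromy group, so the elements of $\mathcal P$ fixed by $\mathcal G^0$ are single-valued algebraic functions. These are rational, and hence $\mathcal G=\mathcal G^0$.

By Lemma 5, $\mathcal G$ acts irreducibly. It is therefore reductive, and its derived group is semisimple and irreducible. The pseudoreflection theorem applies with $\Theta$. ∎

**Lemma 7.** *The $n$ master integrals of a block are algebraically independent over every field $K$ of class $n-1$.*

*Proof.* We show by induction on the steps of Definition 3 that $\operatorname{Gal}(\mathcal PK/K)\supset\mathcal S$. Lemma 6 gives this for $K=\mathbb C(\xi)$. An algebraic step replaces the group by a subgroup of finite index, which still contains the connected group $\mathcal S$.

Let $K'/K$ be a step given by an equation of order $\kappa<n$. Then $\operatorname{Gal}(\mathcal PK'/K')$ is normal in $\operatorname{Gal}(\mathcal PK/K)$. The quotient is also a quotient of $\operatorname{Gal}(K'/K)\subset GL_\kappa$.

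If this normal subgroup did not contain $\mathcal S$, it would meet $\mathcal S$ in a finite group. The simple Lie algebra of $\mathcal S$ would then be a subquotient of $\mathfrak{gl}_\kappa$. By Levi's theorem, it would embed in $\mathfrak{gl}_\kappa$. This is impossible, because its smallest nontrivial representation has dimension $n$.

Now suppose $F(\mathbf y)=0$ for a polynomial $F$ over $K$. Both $SL_n$ and $Sp_n$ act transitively on $V\setminus\{0\}$, so $F$ vanishes on every nonzero solution. At a generic point, the values of these solutions fill $\mathbb C^n\setminus\{0\}$. Hence $F=0$. ∎

**Proof of Theorems 1(1) and 2(1).** Fix $a,b>0$. For the transmitted field, Lemma 7 shows that the eight master integrals are algebraically independent over $\mathbb C(x)$. For the reflected field, it shows that $\gamma_0,\gamma_1$ are independent over $\mathbb C(x)$. These two lie in a field of class 2, over which the other six are independent. So all eight are independent in both cases.

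We next show that $G=\langle g_0\rangle$ and its derivatives span all eight master integrals over $\mathbb C(x)$. For the transmitted field, this follows from Lemma 5 and $G\ne0$. For the reflected field, Example 2 and the injectivity of $\mathcal F$ show that $G$ has a nonzero part in each block. The two blocks are simple differential modules of different dimensions, so $G$ generates their direct sum.

In both cases, $G,G',\dots,G^{(7)}$ is consequently a basis of the span of the master integrals. A differential field that contains $\mathbb C(x)$ and $G$ therefore contains all eight. Lemma 7, with $n=8$ or $n=6$, gives Theorem 2(1).

Lemma 2 gives $N(P)\le8$. For $P\ge4$, Lemma 1 and (2) show that $G,\partial_xG,\dots,\partial_x^7G$ are linear combinations of the entries. A nonzero polynomial relation among them over $\mathbb C[x,a,b]$ would remain nonzero for some fixed $a,b>0$. That contradicts the independence just proved. Hence $N(P)=8$. ∎

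### 4.2. Three or More Layers

Let $L\ge3$ and $t\le s$. Fix $a,b>0$ and put

$$\phi=e^{-ah_t-bh_s}\frac{\sigma}{4\pi h_t},\qquad\text{so that } G=\mathcal F\phi .$$

**Expansion in Multiple Reflections.** An *exponential sum* is a finite sum $\sum_\ell m_\ell(\lambda)e^{-\ell\lambda}$, where the $\ell$ are real and the $m_\ell$ are nonzero and meromorphic at infinity. The representation is determined by the behavior as $\lambda\to+\infty$. A nonzero exponential sum cannot decay faster than every exponential.

The *width* of such a sum is the difference between its largest and smallest $\ell$. Widths add under multiplication.

Since $h_j-\lambda$ is holomorphic at infinity, the amplitudes in (6) are exponential sums. No entry of $U_j$ vanishes, and each of the two extreme exponents arises from exactly one term of the matrix product. Therefore

$$
\operatorname{width}c_+=2\sum_{1<j<t}d_j,\qquad \operatorname{width}c_-=2\sum_{s<j<L}d_j,\qquad \operatorname{width}W=2\sum_{1<j<L}d_j. \tag{9}
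$$

Factor out the dominant term of $W$ and expand $1/W$ as a geometric series. This gives an asymptotic expansion

$$
\phi\sim\sum_{\ell\in\mathcal L}\phi_\ell,\qquad \phi_\ell=m_\ell(\lambda)e^{-\ell\lambda}\ne0\qquad(\lambda\to+\infty). \tag{10}
$$

The set $\mathcal L\subset[a+b,\infty)$ has finitely many points in each bounded interval. After the terms with $\ell\le T$ are removed, the remainder is $O(e^{-T\lambda})$.

Each $\phi_\ell$ is a finite sum of terms $\varrho\exp(-\sum_j n_jh_j)$ with real $n_j$. Here $\varrho$ is rational in the $h_j$, and its denominator is a product of factors $h_j$ and $h_j+h_{j+1}$. It follows that $m_\ell$ is holomorphic for $|\lambda|>\max_jk_j$, and that $\phi_\ell$ continues along $\Gamma$ as an even function.

**Lemma 8.** *The set $\mathcal L$ is infinite.*

*Proof.* Suppose it is finite, and let $\tilde\phi$ be the sum in (10). By (7), the exponential sums $2\pi\tilde\phi W$ and $e^{-ah_t-bh_s}\omega c_+c_-$ differ by a function that decays faster than every exponential. So they are equal, and (9) gives

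$$\operatorname{width}\tilde\phi=-2\sum_{t\le j\le s,\ 1<j<L}d_j .$$

This is impossible unless $t=s=1$ or $t=s=L$. In those cases $\tilde\phi$ has only one term.

By symmetry, take $t=s=1$. Then $\sigma$ is the reflection coefficient of the whole stack. With $\varrho_j=(h_j-h_{j+1})/(h_j+h_{j+1})$, its expansion is

$$\sigma=\varrho_1+(1-\varrho_1^2)\varrho_2e^{-2d_2h_2}+\text{terms with larger exponents }\ell .$$

Both displayed terms are nonzero, a contradiction. ∎

Choose $R>\max_jk_j$ so that $\Gamma$ is real for $|\lambda|\ge R$. Define the entire functions

$$I_\ell(\xi)=\oint_{|\lambda|=R}m_\ell(\lambda)e^{\lambda(\xi-\ell)}d\lambda,\qquad \ell\in\mathcal L .$$

**Lemma 9.** *The functions $I_\ell$ are linearly independent over $\mathbb C$.*

*Proof.* Suppose a finite combination $\sum b_\ell I_\ell$ vanishes. Put $\Phi=\sum b_\ell m_\ell e^{-\ell\lambda}$ on $|\lambda|\ge R$. Differentiating at $\xi=0$ gives $\oint\lambda^n\Phi\,d\lambda=0$ for all $n\ge0$. Hence $\Phi$ extends to an entire function.

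Continue $\Phi$ from $+\infty$ along $\Gamma$. Each $\phi_\ell$ is even along this path, so $\Phi(\lambda)\to0$ as $\lambda\to-\infty$. But the formula defining $\Phi$ also holds on the negative axis. There it grows exponentially unless every $b_\ell$ is zero, because all $\ell$ are positive. ∎

**Proof of Theorem 2(2).** Suppose $F(\xi,G,\dots,G^{(n)})=0$. By Lemma 8, we can choose distinct $\ell_0,\dots,\ell_n\in\mathcal L$ and a number $T$ larger than all of them. In the strip $-(a+b)<\operatorname{Re}\xi<T$, the function $G$ differs by a holomorphic function from

$$\sum_{\ell\le T}\int_R^\infty m_\ell(\lambda)e^{\lambda(\xi-\ell)}d\lambda .$$

By Lemma 3, continuation around the points $\ell_j$ takes $G$ to $G+\sum_jn_jI_{\ell_j}$, with arbitrary integers $n_j$. All these functions satisfy the same equation. The equation is polynomial in the $n_j$, so it holds for all complex $n_j$.

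By Lemma 9, the Wronskian of $I_{\ell_0},\dots,I_{\ell_n}$ is nonzero at a generic point. At such a point, the values of $G+\sum_jn_jI_{\ell_j}$ and its first $n$ derivatives fill $\mathbb C^{n+1}$. Hence $F=0$. ∎

**From One Relation to Finitely Many Integrals.** We now let $a$ and $b$ vary. The last lemma shows that a single additional identity among the entries would reduce the whole infinite matrix to finitely many independent functions.

**Lemma 10.** *Let $K$ be a field of meromorphic functions of $(x,a,b)$ that contains $\mathbb C$ and is closed under partial differentiation. Put $\mathcal J=K([g]:g\in\mathcal R)$. Suppose $f_1,\dots,f_m\in\mathcal R$ are linearly independent over $\mathbb C$, while $[f_1],\dots,[f_m]$ are algebraically dependent over $K$. Then $\mathcal J$ has finite transcendence degree over $K$.*

*Proof.* Let $\Omega$ be the space of Kähler differentials of $\mathcal J$ over $K$. Its dimension is the transcendence degree. Each partial derivative acts on $\Omega$ by

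$$\partial(c\,df)=(\partial c)\,df+c\,d(\partial f);$$

see [10]. The $\mathcal J$-linear map

$$\mathcal J\otimes_{\mathbb C}\mathcal R\to\Omega,\qquad c\otimes g\mapsto c\,d[g],$$

is onto. By hypothesis, its kernel $\mathcal N$ contains some $u\ne0$. By (2), $\mathcal N$ is stable under

$$X=\lambda-i\partial_x,\qquad Y=h_t-\partial_a,\qquad Z=h_s-\partial_b,$$

where the derivatives act on the coefficients in $\mathcal J$. It remains to show that $\mathcal N$ has finite codimension.

Assume first that $k_t\ne k_s$. For each pair of signs $\epsilon=(\epsilon_1,\epsilon_2)$, expand at infinity with $h_t\sim\epsilon_1\lambda$ and $h_s\sim\epsilon_2\lambda$. Each expansion embeds $\mathcal J\otimes\mathcal R$ in $\mathcal J((\lambda^{-1}))$. Let the leading term of $u$ be $c_\epsilon\lambda^{n_\epsilon}$, with $c_\epsilon\ne0$.

For $n\ge2$, the four elements

$$X^nu,\qquad X^{n-1}Yu,\qquad X^{n-1}Zu,\qquad X^{n-2}YZu$$

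belong to $\mathcal N$ and have degree $n_\epsilon+n$ in expansion $\epsilon$. Their vectors of leading coefficients are

$$(c_\epsilon),\qquad(\epsilon_1c_\epsilon),\qquad(\epsilon_2c_\epsilon),\qquad(\epsilon_1\epsilon_2c_\epsilon).$$

These form a basis of $\mathcal J^4$.

By descending induction on $n$, every element is therefore congruent modulo $\mathcal N$ to one whose degree is at most $n_\epsilon+1$ in each expansion. Such elements form a finite-dimensional space. Indeed, signed averages of the four expansions recover the four terms of $Q_0+Q_1h_t+Q_2h_s+Q_3h_th_s$, and so bound the degrees of the polynomials $Q_j$.

If $k_t=k_s$, the same argument uses two expansions and the elements $X^nu$ and $X^{n-1}Yu$. ∎

**Proof of Theorem 1(2).** Lemma 1 gives the upper bounds. Suppose the transcendence degree of the entries over $K$ were less than $\dim V_P$. Apply Lemma 10 to a basis of $V_P$. Since $K$ has finite transcendence degree, so does $\mathcal J$ over $\mathbb C$.

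The functions $G,\partial_xG,\partial_x^2G,\dots$ all lie in $\mathcal J$. Finitely many of them would thus satisfy a nonzero polynomial relation with constant coefficients. Fixing $a,b>0$ contradicts Theorem 2(2). ∎

## 5. Conclusion and Generalization

In this paper, we determined the number of independent Sommerfeld integrals in the 2-D M2L matrix for media with continuous field and normal derivative. One interface raises the free-space count from two to eight, for every order $P\ge4$. These eight integrals cannot all be expressed through classical functions.

A second interface produces infinitely many reflections, and with them infinitely many singular points in the complex horizontal variable. The count then becomes $8P$ or $4P+1$. In particular, no analogue of the Hankel recurrence with algebraic coefficients can generate the matrix from a fixed number of starting values.

Proposition 1 controls quadrature errors under a separation condition. It does not cover rounding errors, and we have not carried out numerical experiments. Interface conditions with a jump in density add poles to the two-layer integrand, and three dimensions change the transform. The exact counts in those settings are not determined here.
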